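# The Lebowitz–Penrose theorem to all orders: expansion around a mixing non-Gaussian lattice theory, away from critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a lattice theory with finitely many states per site and a finite-range action. It is perturbed by a smooth pair or multi-body interaction of range $1/\gamma$ and total strength of order one. We assume that mean-field theory has finitely many homogeneous phases, which are non-degenerate and stable against spatial variations. We also assume that the unperturbed theory is weakly mixing at the corresponding sources. Each phase defines a formal series in $\gamma$, given by diagrams built from the cumulants of the unperturbed theory. We prove that, to every order and in every dimension, the exact infinite-volume pressure is the largest of these series. The error is uniform across coexistence. For attractive pair potentials and a class of multi-body potentials, this justifies the Maxwell construction on the diagrammatic effective action to all orders, away from mean-field critical points.

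## 1. Introduction

Phase transitions are commonly located by computing a few diagrams of the effective action and comparing the minima of the result. This procedure needs justification. The exact effective action is convex, so the double well of the truncated one is absent from the function that it is meant to approximate.

Kühn and Helias [1] derived Feynman rules for the effective action around an arbitrary solvable theory. Their diagrams are connected by cumulants of all orders, and the perturbation need not be pairwise. The expansions of Plefka [2] and of Georges and Yedidia [3] are special cases. These rules are identities between formal series. We ask whether the diagrams give the true free energy, and select the true phase, when the perturbation is strong enough to cause a transition.

The classical setting for this question is a Kac interaction of range $1/\gamma$ added to a short-range reference system [4]. The small parameter is then $\gamma$, and diagrams are ordered by loops rather than by vertices. Lebowitz and Penrose [5] proved the leading order: as $\gamma\to0$, the free energy tends to the convex envelope of the van der Waals free energy. The corrections were derived formally in the 1960s [6–8] and are used to compute phase diagrams [9].

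The closest rigorous work that we know is of two kinds. Bricmont and Fontaine [10] bounded remainders for Ising spins with a special Kac potential, including at the critical point, which we exclude. Existence of a transition at small $\gamma>0$ has been proved for several particular models [11–15]. We know of no proof that the full series is asymptotic for a general interacting reference theory.

We give such a proof for finite-state lattice theories, under the mixing, non-degeneracy and stability assumptions of Section 2.2. It uses no symmetry between the phases, no correlation inequality and no cluster expansion. Mixing is needed at only one value of the source per phase.

Sections 2.1–2.3 define the theory, give the Feynman rules and state the theorem. Sections 2.4 and 2.5 reduce the partition function to a sum over pure phases. Section 2.6 expands each phase. Section 2.7 treats the Maxwell construction and the Ising model. Three elementary lemmas are proved in the appendix.

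## 2. Results

### 2.1 Definition of the theory

Each site $i$ of the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, with $d\ge1$ and $N=L^d$, carries a state $\omega_i$ in a finite set $\Omega$ and an observable $x_i=x(\omega_i)\in\mathbb R^q$. The reference action is $S_0=\sum_iS_{0,i}$. Here the $S_{0,i}$ are translates of one real function of the states within sup-distance $r_0$ of $i$. We write $S_0^A$ for the sum of the terms whose neighbourhood lies in $A$.

For a cube $Q$ of side $\lambda$, the usual tiling argument gives

$$\log\sum_{\omega_Q}\exp\Big(S_0^Q+j^{\mathrm T}\sum_{i\in Q}x_i\Big)=|Q|\,\big(W_0(j)+O(1/\lambda)\big),\tag{1}$$

uniformly in the source $j$, and likewise on tori. This defines $W_0$. Its Legendre transform is $\Gamma_0(m)=\sup_j[j^{\mathrm T}m-W_0(j)]$.

Let $K$ be a smooth, compactly supported function on $\mathbb R^d$ with values in the real $q'\times q$ matrices, and let $f:\mathbb R^{q'}\to\mathbb R$ be smooth. On the continuous torus $T$ of side $R=\gamma L$, the perturbation is

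$$V=\gamma^{-d}\int_Tf(\phi(r))\,dr,\qquad \phi(r)=\gamma^d\sum_iK(r-\gamma i)\,x_i .\tag{2}$$

Kernels on $T$ are periodized, and $\hat K(k)=\int e^{-ik\cdot r}K(r)\,dr$. A quadratic $f$ gives a pair potential.

Let $Z=\sum_\omega e^{S_0+V}$, and let $W_\gamma=\lim_{L\to\infty}N^{-1}\log Z$ be the exact pressure. The interaction has range $O(1/\gamma)$ and bounded strength per site, so tiling gives

$$W_\gamma=N^{-1}\log Z+O(1/R).\tag{3}$$

### 2.2 Mean-field phases

The mean-field functional of a profile $m:T\to\mathbb R^q$ is

$$\mathcal F(m)=\int_T\big[\Gamma_0(m(r))-f(K*m(r))\big]\,dr .$$

We are given vectors $m_1,\dots,m_P$, called phases, and put

$$\phi_s=\hat K(0)m_s,\qquad j_s=\hat K(0)^{\mathrm T}f'(\phi_s),\qquad U_s=\Gamma_0(m_s)-f(\phi_s).$$

Let $\Lambda_\ell=\{-\ell,\dots,\ell\}^d$. We make three assumptions, with constants $c_0,c_1\in(0,1)$.

**(M) Mixing.** Consider the reference theory with source $j_s$ in $\Lambda_{2\ell}$. For every $p$, its marginals on $\Lambda_\ell$ under any two boundary conditions differ by at most $C_p\ell^{-p}$ in total variation. The resulting unique Gibbs state has mean $m_s$.

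We write $\kappa_s$ for the cumulants of this state, and $\chi_s=\sum_i\kappa_s(x_0,x_i)$ for its susceptibility. The cumulants decay faster than any power (Lemma A).

**(N) Non-degeneracy.** With $\hat J_s=\hat K^*f''(\phi_s)\hat K$, we have $\chi_s^{1/2}\hat J_s(k)\chi_s^{1/2}\le1-c_0$ for all $k$.

**(S) Stability.** Let $u(\phi)=\min_s[U_s+c_0|\phi-\phi_s|^2]$. Every profile on every torus satisfies $\mathcal F(m)\ge\int_Tu(K*m)$. The balls $|\phi-\phi_s|\le c_1$ are disjoint, and on the $s$-th ball the minimum defining $u$ is attained at $s$.

The $U_s$ need not be equal, so slightly metastable phases are allowed. Section 2.7 verifies the assumptions in the classical cases.

All constants below depend only on:

- $d,\Omega,x,r_0,K,P$ and the orders of expansion;
- the constants in (M), (N) and (S);
- bounds on $|S_{0,i}|$, and on $f$ and its derivatives in a fixed large ball.

### 2.3 Feynman rules and main theorem

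Fix a phase $s$. We use the standard two-field form of the mean-field expansion [16], with $\Phi=(\psi,y)\in\mathbb R^{q'}\times\mathbb R^q$.

**Lines.** A line from $r$ to $r'$ stands for $\Delta(r-r')$, where

$$\hat\Delta=(1-\hat{\mathcal K}\mathcal A)^{-1}\hat{\mathcal K},\qquad \hat{\mathcal K}=\begin{pmatrix}0&\hat K\\ \hat K^*&0\end{pmatrix},\qquad \mathcal A=\begin{pmatrix}f''(\phi_s)&0\\0&\chi_s\end{pmatrix}.$$

By (N), $\det(1-\hat{\mathcal K}\mathcal A)=\det(1-\chi_s\hat J_s)\ge c_0^q$. Hence $\Delta$ is a Schwartz function.

**Vertices.** These are the terms of

$$\begin{aligned}I=\int dr\,\Big\{&\sum_{\nu\ge3}\frac{f^{(\nu)}(\phi_s)[\psi(r)^{\otimes\nu}]}{\nu!}-\frac12y(r)^{\mathrm T}\chi_sy(r)\\&+\sum_{\nu\ge2}\frac1{\nu!}\sum_{i_2,\dots,i_\nu}\kappa_s(x_0,x_{i_2},\dots,x_{i_\nu})\big[y(r),y(r+\gamma i_2),\dots,y(r+\gamma i_\nu)\big]\Big\},\end{aligned}$$

after Taylor expansion in $\gamma$. Every vertex has at least three legs, or has two legs and a positive power of $\gamma$.

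**Weights.** A connected vacuum diagram with $l$ loops carries $\gamma^{dl}$ and the usual symmetry factor. All vertex positions but one are integrated over $\mathbb R^d$.

Let $\mathcal D_s$ be the sum of these diagrams. Equivalently, it is $\gamma^d\log\mathsf E\,e^{I/\gamma^d}$ per unit volume, where $\mathsf E$ denotes Wick's rule with the symmetric kernel $\gamma^d\Delta$. Each power of $\gamma$ receives finitely many absolutely convergent integrals, and no power below $d+1$ occurs. The series of phase $s$ is

$$W_s=-U_s-\frac{\gamma^d}2\int\frac{dk}{(2\pi)^d}\log\det\big(1-\chi_s\hat J_s(k)\big)+\mathcal D_s .\tag{4}$$

Its elements are the cumulants and interaction vertices of [1], with chains of two-legged elements summed into $\Delta$. Let $W_s^{[n]}$ be its truncation after order $\gamma^n$.

**Theorem 1.** *For the theory of Section 2.1, assume (M), (N) and (S). For every $n\ge0$ there is a constant $C$ such that*

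$$\Big|W_\gamma-\max_sW_s^{[n]}\Big|\le C\gamma^{n+1}\qquad(0<\gamma\le1).$$

Both terms are bounded, so it suffices to treat small $\gamma$.

### 2.4 Fluctuations away from defects

We fix the scales

$$\lambda=\lceil\gamma^{-1/2}\rceil,\quad\delta=\gamma^{1/6},\quad\zeta=\gamma^{1/(20(d+1))},\quad\rho=\zeta^{-1},\quad\ell=\lfloor\zeta^{-1/(4d)}\rfloor .$$

By (3), we may work on a single torus with $L$ a multiple of $\lambda$ and $\gamma^{-n-1}\le R\le2\gamma^{-n-1}$. Its volume is polynomial in $1/\gamma$. We call a quantity *negligible* if it is $O(\gamma^p)$ for every $p$.

Divide $\mathbb T$ into cubic *cells* $Q$ of side $\lambda$, which we also view as cubes of side $\gamma\lambda$ in $T$. Distances are measured in $T$, while $|A|$ counts sites. Let $\bar x_Q$ be the average of $x_i$ over $Q$, and $\bar x$ the corresponding piecewise constant profile. Then $\phi=K*\bar x+O(\gamma^{1/2})$, and the same holds for each derivative.

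A point $r$ is a *defect* if $|\phi(r)-\phi_s|>\zeta$ for all $s$. On a connected set without defects, $\phi$ stays within $\zeta$ of a single $\phi_s$. We call $s$ the phase of that set.

**Proposition 2.** *There is a set of "typical" configurations, whose complement has negligible probability, with the following property. If a cell $Q$ has no defect within distance $\rho$ and has phase $s$, then $|\bar x_Q-m_s|\le\delta$.*

*Proof.* Regard $V$ as a function of real variables $x_i$. Its gradient is $\partial V/\partial x_i=H(\gamma i)$, where

$$H=K^\dagger*f'(\phi),\qquad K^\dagger(r)=K(-r)^{\mathrm T}.$$

Its second derivatives are $O(\gamma^d)$. We claim that, outside an event of negligible probability,

$$\bar x(r)-m_s=\chi_s(H(r)-j_s)+O\big(\zeta^{-1/2}|H(r)-j_s|^2+\gamma^{1/5}\big)\tag{5}$$

for all $r$ and $s$. This defines the typical configurations.

Fix $Q$ and condition on its complement. Let $H^0$ be $H$ computed with $x_i=0$ on $Q$. For $i,r\in Q$ and any filling of $Q$, we have $H^0(\gamma i)=H(r)+O(\gamma^{1/2})$. Since $\gamma^d|Q|^2=O(1)$,

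$$V=\text{const}+\sum_{i\in Q}H^0(\gamma i)^{\mathrm T}x_i+O(1).$$

The conditional law is therefore at most a constant times the reference law in $Q$ with sources $H^0(\gamma i)$. It suffices to prove the claim for that law.

Discard the sites $i$ with $i+\Lambda_\ell\not\subset Q$, a fraction $O(\ell/\lambda)$. Split the others into residue classes modulo $2\ell+2r_0+1$. Within one class, the $x_i$ are independent given the states outside the boxes $i+\Lambda_\ell$. By Lemma B and $\ell^{2d}\le\zeta^{-1/2}$, their conditional means obey the estimate in (5).

Each class has at least $c\lambda/\ell$ sites. By Hoeffding's inequality, its average deviates from its conditional mean by more than $\gamma^{1/5}$ with probability at most $C\exp(-c\gamma^{2/5}\lambda/\ell)$, which is negligible. A union bound over classes and cells proves (5).

Now suppose that the ball of radius $\rho$ about $r_*$ has no defect and has phase $s$. Put $\psi=\phi-\phi_s$, and for $t\le\rho$ let $\theta(t)=\sup_{|r-r_*|\le t}|\psi|\le\zeta$. Define $e$ on $T$ by

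$$\psi=K*\chi_sK^\dagger*f''(\phi_s)\psi+e .$$

Then $e$ is bounded everywhere. By (5) and Taylor's formula, $|e|\le C(\zeta^{1/2}\theta(t)+\gamma^{1/5})$ on the ball of radius $t-C$.

By (N), the solution of this linear equation is $e$ plus the convolution of $e$ with a Schwartz function. Thus

$$\theta(t-\sqrt\rho)\le C\big(\zeta^{1/2}\theta(t)+\gamma^{1/5}\big).$$

Iterating $8(d+1)$ times gives $\theta(\rho/2)\le C\gamma^{1/5}$. Inserting this into (5) gives $|\bar x(r_*)-m_s|\le C\gamma^{1/5}\le\delta$. ∎

### 2.5 Reduction to pure phases

The phases may differ in free energy only at a very high order in $\gamma$. We therefore need a bound for regions of arbitrary shape with no error proportional to the volume.

Let $r_K$ exceed the radius of the support of $K$ by one. For a union of cells $A$, define:

- $\partial A$, the union of the cells within distance $r_K$ of both $A$ and $A^c$;
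- $\mathcal R_s(A)$, the configurations on $A$ with $|\bar x_Q-m_s|\le\delta$ in every cell;
- $\phi^A$, the field (2) computed with $x_i$ replaced by $m_s$ outside $A$.

Set

$$E_A^s=S_0^A+\gamma^{-d}\int_Af(\phi^A),\qquad Z_A^s=\sum_{\mathcal R_s(A)}e^{E_A^s}.$$

Write $\mathcal R_s=\mathcal R_s(\mathbb T)$, $Z^s=Z^s_{\mathbb T}$ and $w_s=N^{-1}\log Z^s$. Thus $Z^s$ is the contribution of $\mathcal R_s$ to $Z$.

If all cells of $A\cup\partial A$ satisfy the constraint of phase $s$, then

$$E_A^s=\sum_{i\in A}S_{0,i}+\gamma^{-d}\int_Af(\phi)+O(\delta|\partial A|).\tag{6}$$

Indeed, $\phi=\phi^A$ on $A\setminus\partial A$, and both are $\phi_s+O(\delta)$ on the rest of $A$. Only $O(|\partial A|/\lambda)$ terms of $S_0$ are omitted.

**Lemma 3.** *We have $w_s=-U_s+O(\delta)$. For every union of cells $A$,*

$$\log Z_A^s\le w_s|A|+C\delta|\partial A| .$$

*Proof.* On $\mathcal R_s$,

$$V=j_s^{\mathrm T}\sum_ix_i+N\big(f(\phi_s)-j_s^{\mathrm T}m_s+O(\delta)\big).$$

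The proof of (5), with $H\equiv j_s$, shows that $\mathcal R_s$ has probability at least $1/2$ in the reference theory with source $j_s$. The first claim follows from (1) and the identity $\Gamma_0(m_s)=j_s^{\mathrm T}m_s-W_0(j_s)$ of Lemma B.

Let $\pi$ be the Gibbs measure conditioned on $\mathcal R_s$. Then $\log Z^s=\pi(S_0+V)+\mathrm{Ent}(\pi)$, where $\mathrm{Ent}$ is the Shannon entropy.

Shearer's inequality [17] states that if a family of sets covers each site exactly $a$ times, their marginal entropies sum to at least $a\,\mathrm{Ent}(\pi)$. The measure $\pi$ is invariant under translations by whole cells. Applying the inequality to these translates of $A$ gives

$$\mathrm{Ent}(\pi_A)\ge\frac{|A|}N\mathrm{Ent}(\pi).$$

The same invariance and (6) give $\pi(E_A^s)=\frac{|A|}N\pi(S_0+V)+O(\delta|\partial A|)$. By the Gibbs variational inequality,

$$\log Z_A^s\ge\pi(E_A^s)+\mathrm{Ent}(\pi_A)\ge w_s|A|-C\delta|\partial A| .$$

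Since $\mathcal R_s=\mathcal R_s(A)\times\mathcal R_s(A^c)$, (6) also gives

$$\log Z_A^s+\log Z_{A^c}^s\le w_sN+C\delta|\partial A| .$$

Subtracting the lower bound for $A^c$ finishes the proof. ∎

**Proposition 4.** *The complement of $\bigcup_s\mathcal R_s$ has negligible probability. In particular, $N^{-1}\log Z=\max_sw_s+O(1/N)$.*

*Proof.* Given a typical configuration, let $B$ be the union of the cells within distance $2\rho$ of a defect. Let $A_s$ be the union of the remaining cells of phase $s$. By Proposition 2, every cell within distance $\rho/2$ of $A_s$ has phase $s$ and satisfies its constraint. If $B$ is empty, the configuration therefore lies in some $\mathcal R_s$.

Fix a partition $(B,A_1,\dots,A_P)$ with $B\ne\emptyset$. Let $Z'$ be the contribution to $Z$ of the typical configurations that produce it. Let $B^+$ be the union of the cells within distance $r_K$ of $B$; it contains every $\partial A_s$.

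For such a configuration, let $m$ be the profile equal to $m_s$ on $A_s$ and to $\bar x$ on $B$. Then $\phi=K*m+O(\delta)$ everywhere, and (6) yields

$$S_0+V\le\sum_sE^s_{A_s}+\sum_{Q\subset B}S_0^Q+\gamma^{-d}\int_Bf(K*m)+C\delta|B^+| .\tag{7}$$

*Cost of the defects.* A maximal $1$-separated set of defects has at least $c\gamma^d|B^+|\rho^{-d}$ points. On a ball of radius $c\zeta$ about each of them, $K*m$ stays at distance at least $\zeta/2$ from all $\phi_s$. Note that $\zeta^{d+2}\rho^{-d}=\gamma^{1/10}$, and that $K*m=\phi_s$ on $A_s\setminus B^+$. With $U_*=\min_sU_s$, assumption (S) gives

$$\gamma^{-d}\mathcal F(m)\ge\sum_sU_s|A_s\setminus B^+|+(U_*+c\gamma^{1/10})|B^+| .$$

On $A_s\cap B^+$ we have $K*m=\phi_s+O(\delta)$, so also

$$\gamma^{-d}\mathcal F(m)=\sum_sU_s|A_s|+\sum_{Q\subset B}|Q|\Gamma_0(\bar x_Q)-\gamma^{-d}\int_Bf(K*m)+O(\delta|B^+|).$$

Since $\delta\ll\gamma^{1/10}$, these combine to

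$$\gamma^{-d}\int_Bf(K*m)\le\sum_{Q\subset B}|Q|\Gamma_0(\bar x_Q)+\sum_sU_s|A_s\cap B^+|-(U_*+c\gamma^{1/10})|B^+| .\tag{8}$$

*Sum over configurations.* The average $\bar x_Q$ takes at most $(|Q|+1)^{|\Omega|}$ values. By (1) and Chernoff's bound, the configurations with $\bar x_Q=z$ have total $e^{S_0^Q}$-weight at most $\exp(-|Q|\Gamma_0(z)+C|Q|/\lambda)$. Hence

$$\sum_{\omega_Q}e^{S_0^Q+|Q|\Gamma_0(\bar x_Q)}\le e^{C\delta|Q|}.$$

After inserting (8) into (7), the sum factorizes over the regions $A_s$ and the cells of $B$. Lemma 3 gives

$$\log Z'\le\sum_sw_s|A_s\setminus B^+|+\sum_s(w_s+U_s)|A_s\cap B^+|-(U_*+c\gamma^{1/10})|B^+| .$$

Put $w_*=\max_sw_s$. Since $w_s+U_s=O(\delta)$ and $-U_*\le w_*+C\delta$, we obtain

$$Z'\le e^{w_*N}e^{-c\gamma^{1/10}|B^+|}\le Z\,e^{-c\gamma^{1/10}|B^+|}.$$

*Sum over partitions.* The phase is constant on each component of $B^c$, and each component meets $B^+$. A partition is thus determined by the cells of $B^+$ and their labels. There are at most $(N(P+1))^a$ partitions for which $B^+$ has $a$ cells. Each cell costs $c\gamma^{1/10}|Q|\ge c\gamma^{-2/5}$, whereas $\log N=O(\log(1/\gamma))$. The sum of $Z'/Z$ is therefore negligible. ∎

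### 2.6 Recursion for the moments in one phase

**Interpolation.** Fix $s$. Choose a smooth $b\ge0$ that vanishes for $|\phi-\phi_s|\le c_1/2$ and equals a large constant for $|\phi-\phi_s|\ge c_1$. For $t\in[0,1]$ define

$$g(\psi)=(f-b)(\phi_s+\psi)-f(\phi_s)-f'(\phi_s)^{\mathrm T}\psi,$$

$$f_t(\phi_s+\psi)=f(\phi_s)+f'(\phi_s)^{\mathrm T}\psi+t\,g(\psi).$$

Every $f_t$ satisfies our assumptions with the single phase $m_s$, uniformly in $t$. This is immediate for (M) and (N). For (S) there are three cases:

- At $t=1$, we have $u+b\ge U_s+c_0|\phi-\phi_s|^2$ on the bounded set of possible fields.
- At $t=0$, the bound follows from (14) in Lemma B and Young's inequality.
- For other $t$, the functional $\mathcal F$ is a convex combination of these two.

Let $Z_t$ be the partition function of $f_t$. By Proposition 4, the complement of $\mathcal R_s$ has negligible probability in each of these theories. Since $f_1=f$ near $\phi_s$, the quantity $Z_1/Z^s-1$ is negligible. By (1), $N^{-1}\log Z_0=-U_s+O(1/L)$. Therefore

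$$w_s=-U_s+\int_0^1dt\,R^{-d}\int_T\langle g(\phi(r)-\phi_s)\rangle_t\,dr+O(1/L).\tag{9}$$

Put $\xi_i=x_i-m_s$ and $\psi(r)=\gamma^d\sum_iK(r-\gamma i)\xi_i$. By Poisson summation, $\phi-\phi_s-\psi$ is negligible. Up to a negligible relative error, the Gibbs measure of $f_t$ is thus

$$\frac{e^G\mu}{\mu(e^G)},\qquad G=t\gamma^{-d}\int_Tg(\psi),$$

where $\mu$ is the reference measure with source $j_s$. From now on $\mathcal A$, $\Delta$ and $I$ refer to $f_t$, and all estimates are uniform in $t$.

**The auxiliary field.** Let $D(r)$ be the derivative of a functional of $\psi$ in the direction $\gamma^dK(\cdot-r)$. It has $q$ commuting components, and $D(\gamma i)=\partial/\partial\xi_i$.

A *monomial* $F=F_yF_\psi$ is a product of components of $y$ and $\psi$, or of their spatial derivatives, at arbitrary points. Define $\tilde F$ and $\langle F\rangle$ by

$$F_y(D)\big[F_\psi e^G\big]=\tilde Fe^G,\qquad\langle F\rangle=\frac{\mu(\tilde Fe^G)}{\mu(e^G)} .$$

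For monomials in $\psi$ alone, this is the ordinary expectation.

The function $\tilde F$ is always bounded. Suppose all cell averages of $\xi$ are at most $2\delta$ in norm. Then

$$\psi=O(\delta),\quad DG=O(\delta),\quad D\psi=O(\gamma^d),\quad D^\nu G=O(\gamma^{d(\nu-1)})\ \ (\nu\ge2),$$

together with their spatial derivatives. Since $\gamma=\delta^6$, this gives $\tilde F=O(\delta^{\deg F})$. Hence, uniformly in the points,

$$\langle F\rangle=O(\delta^{\deg F}).\tag{10}$$

**Proposition 5.** *Let $I^{[p]}$ consist of the terms of $I$ with at most $p+1$ fields and at most $p$ powers of $\gamma$. For every monomial $F$, uniformly in all points,*

$$\langle\Phi(r)F\rangle=\int_T\Delta(r-r')\Big\langle\gamma^d\frac{\delta F}{\delta\Phi(r')}+F\frac{\delta I^{[p]}}{\delta\Phi(r')}\Big\rangle dr'+O(\gamma^{p/7}).\tag{11}$$

*The same holds after any fixed number of differentiations in $r$.*

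*Proof.* Let $X=(X_\psi,X_y)$ denote the expression in angle brackets on the right of (11).

For the field $y$, use $D(r)[F_\psi e^G]=(D(r)F_\psi+F_\psi D(r)G)e^G$ and $DG=tK^\dagger*g'(\psi)$. Expand $g'$ to degree $p$. The remainder contributes $O(\delta^{p+1})$, by the argument for (10). Thus

$$\langle y(r)F\rangle=\int K^\dagger(r-r')\big\langle tf''(\phi_s)\psi(r')F+X_\psi(r')\big\rangle dr'+O(\gamma^{p/7}).\tag{12}$$

For the field $\psi$, put $Y=\tilde Fe^G$. Leibniz' rule gives

$$\langle\psi(r)F\rangle=\gamma^d\int K(r-r')\Big\langle\frac{\delta F}{\delta y(r')}\Big\rangle dr'+\gamma^d\sum_iK(r-\gamma i)\frac{\mu(\xi_iY)}{\mu(e^G)} .$$

To evaluate $\mu(\xi_iY)$, condition on the states outside $i+\Lambda_\ell$. Suppose first that they can be completed to an element of $\mathcal R_s$. Then every filling of the box, and every convex combination of fillings, has cell averages of $\xi$ at most $2\delta$ in norm. Over these fillings $G$ varies by $O(\delta\ell^d)=O(\gamma^{1/7})$, and the derivatives of $Y$ of order $\nu$ are $O(\delta^\nu)e^G$.

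Apply Lemma C in the box. Its remainder is $O(\gamma^{p/7})$ times the conditional mean of $e^G$. By Lemma A, the conditional cumulants may be replaced by $\kappa_s$ at negligible cost.

The other outside configurations have negligible Gibbs probability, so they contribute negligibly to each term. Using Lemma A once more to extend the sums to $\mathbb Z^d$, we get

$$\frac{\mu(\xi_iY)}{\mu(e^G)}=\sum_{\nu=1}^p\frac1{\nu!}\sum_{i_1,\dots,i_\nu}\kappa_s(x_0,x_{i_1},\dots,x_{i_\nu})\Big\langle F\prod_{a=1}^\nu y(\gamma i+\gamma i_a)\Big\rangle+O(\gamma^{p/7}),$$

with vector indices contracted.

By (10) and Lemma A, the main term is a smooth function of $\gamma i$ with bounded derivatives. Poisson summation therefore turns the sum over $i$ into an integral, with negligible error. Taylor expansion in the shifts $\gamma i_a$ to order $p$ costs $O(\gamma^{p+1})$. By the symmetry and translation invariance of $\kappa_s$, the resulting polynomial in $y$ is $\chi_sy+\delta I^{[p]}/\delta y$. Thus

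$$\langle\psi(r)F\rangle=\int K(r-r')\big\langle\chi_sy(r')F+X_y(r')\big\rangle dr'+O(\gamma^{p/7}).\tag{13}$$

Derivatives in $r$ fall on $K$ and do not affect either argument. Equations (12) and (13) say that $\langle\Phi F\rangle=\mathcal K*(\mathcal A\langle\Phi F\rangle+\langle X\rangle)+e$, where $e$ and its derivatives are $O(\gamma^{p/7})$. The solution is $\Delta*\langle X\rangle+e+\Delta*\mathcal Ae$, which is (11). ∎

**Proof of Theorem 1.** Give each field weight one and each power of $\gamma$ weight three. By (10), a term of weight $a$ has expectation $O(\delta^a)$. Every term on the right of (11) has larger weight than the left side, because it does one of three things:

- it replaces two fields by $\gamma^d$;
- it replaces one field by at least two;
- it replaces one field by one field and a positive power of $\gamma$.

Start from a monomial $F$ in $\psi(r)$ and apply (11) to all non-constant terms, $p$ times in succession. Each new position is integrated against an integrable kernel, so the errors remain $O(\gamma^{p/7})$. The surviving non-constant terms are $O(\delta^p)$. Hence $\langle F\rangle=\Pi(\gamma)+O(\gamma^{p/7})$, where $\Pi$ is the polynomial formed by the constant terms.

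By Wick's rule, the formal expectation $\mathsf E[Fe^{I/\gamma^d}]/\mathsf E[e^{I/\gamma^d}]$ on $T$ satisfies (11) exactly, with $I$ in place of $I^{[p]}$. In this expectation a term of weight $a$ has order at least $\gamma^{a/3}$. The same iteration shows that it agrees with $\Pi$ below order $p/3$.

Its coefficients are diagrams connected to the single point $r$. Since $\Delta$ is a Schwartz function and $R\ge1/\gamma$, they differ negligibly from their values on $\mathbb R^d$. As $p$ is arbitrary, $\langle F\rangle$ has the diagrammatic series as its asymptotic expansion. By Taylor's formula, so does $\langle g(\psi(r))\rangle$.

This last series is the $t$-derivative of (4) for $f_t$. Differentiating an interaction vertex marks it. Differentiating a line inserts a marked two-legged vertex, because $\partial_t\Delta=\Delta*(\partial_t\mathcal A)\Delta$. Differentiating the determinant gives that marked vertex closed on itself. Together these are all connected diagrams with one marked vertex from $g$.

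At $t=0$ the series (4) equals $-U_s$, because only $y$-vertices remain and $\Delta_{yy}=0$. Thus (9) gives $w_s=W_s^{[n]}+O(\gamma^{n+1})$. Proposition 4 and (3) complete the proof. ∎

### 2.7 Application to the Maxwell construction and the Ising model

Let $q=1$ and let $x$ be non-constant. Assume that the mixing bound in (M) holds locally uniformly in the source $j\in\mathbb R$. Add a field term $h\sum_ix_i$ and one of the following perturbations.

**(a) Pair attraction.** Take $V=\frac12\sum_{i,i'}\gamma^dJ(\gamma i-\gamma i')x_ix_{i'}$, where $J\ge0$ is smooth, even, compactly supported and non-zero. Put $U(m)=\Gamma_0(m)-\frac12\hat J(0)m^2$.

**(b) Multi-body interaction.** Take (2) with scalar $K\ge0$, $\int K=1$ and any smooth $f$. Put $U=\Gamma_0-f$ and $\hat J=f''(m)|\hat K|^2$.

Case (a) also has the form (2), with quadratic $f$. Indeed, by the Dixmier–Malliavin theorem [18], every function in $C_c^\infty(\mathbb R^d)$ is a finite sum of convolutions of two such functions.

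Differentiating a cumulant in $j$ adds a summed leg, so Lemma A makes $W_0$ and all vertices smooth in $j$. Conditioning on the complement of a sparse sublattice shows that $\chi=W_0''>0$. Hence $\Gamma_0$ is smooth inside its domain, with $\Gamma_0''=1/\chi$ and infinite slope at the ends.

Each $m$ with $U''(m)>0$ is a phase satisfying (M) and (N) at the field $h=U'(m)$. Locally, (4) is then a series with coefficients smooth in $h$. Its Legendre transform, taken order by order, is the diagrammatic effective action

$$\Gamma(m)=U(m)+\gamma^d\Gamma_d(m)+\gamma^{d+1}\Gamma_{d+1}(m)+\cdots,$$

$$\Gamma_d=\frac12\int\frac{dk}{(2\pi)^d}\log\big(1-\chi\hat J(k)\big).$$

Let $\Gamma^{[n]}$ be its truncation, and let $\Gamma_\gamma$ be the Legendre transform of the exact pressure $W_\gamma(h)$.

**Corollary 6.** *In this setting, suppose that for all $h\in[h_1,h_2]$ every global minimizer of $U(m)-hm$ has $U''>0$. Let $\mathcal N\subset\{U''>0\}$ be a compact set containing these minimizers in its interior. Then, as $\gamma\to0$:*

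1. *Uniformly on $[h_1,h_2]$, we have $W_\gamma(h)=\max_{m\in\mathcal N}[hm-\Gamma^{[n]}(m)]+O(\gamma^{n+1})$.*
2. *On compact intervals strictly between the minimizers at $h_1$ and those at $h_2$, $\Gamma_\gamma$ is the convex envelope of $\Gamma^{[n]}|_{\mathcal N}$ up to $O(\gamma^{n+1})$.*
3. *Suppose there are exactly two minimizers $m_-<m_+$ at $h_0\in(h_1,h_2)$, and let $n\ge d$. Near $h_0$, the branches $W^{[n]}_\pm$ cross at a unique field*
$$h^{[n]}=h_0+\gamma^d\,\frac{\Gamma_d(m_+)-\Gamma_d(m_-)}{m_+-m_-}+O(\gamma^{d+1}).$$
*For $h$ near $h_0$ with $\pm(h-h^{[n]})\ge\gamma^{(n+1)/2}$, both one-sided derivatives of $W_\gamma$ equal $\partial_hW^{[n]}_\pm+O(\gamma^{(n+1)/2})$.*

*Proof.* Absorb the field into $S_0$ and fix $h_0\in[h_1,h_2]$. Its global minimizers are finite in number and continue to smooth local minimizers $m_s(h)$. For $h$ near $h_0$,

$$U(m)-hm\ge\min_s\big[U_s(h)+c|m-m_s(h)|^2\big].$$

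In case (b), Jensen's inequality gives $\int\Gamma_0(m)\ge\int\Gamma_0(K*m)$, and the inequality in (S) follows.

In case (a),

$$\hat J(0)-\hat J(k)\ge c\min(1,|k|^2)\ge c'|\hat K(k)-\hat K(0)|^2 .$$

Plancherel's formula then gives $\mathcal F(m)\ge\int[U(m)-hm+c|K*m-\hat K(0)m|^2]$, and the inequality in (S) follows again.

The rest of (S) holds near $h_0$, because $\hat K(0)\ne0$ and the $U_s(h_0)$ coincide. Theorem 1 thus applies uniformly near $h_0$.

For small $\gamma$ and $h$ near $h_0$, the maximum in part 1 is attained near some $m_s(h)$. The local maximum there is smooth in $(h,\gamma)$ by the implicit function theorem. Its Taylor series agrees with $W_s$ to order $n$, since the Legendre transform is an involution. Compactness proves part 1.

For $m$ as in part 2 and small $\gamma$, the Legendre transforms of both convex functions in part 1 are attained in $[h_1,h_2]$. This proves part 2.

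The crossing in part 3 follows from the implicit function theorem. The derivative estimate follows from convexity of $W_\gamma$, using difference quotients with step $\gamma^{(n+1)/2}$. ∎

The mixing hypothesis holds for independent spins and for every reference theory of Section 2.1 in $d=1$. It also holds for the nearest-neighbour Ising ferromagnet in any dimension, at any temperature above its own critical one. There the boundary influence is largest at zero field [19], where it decays exponentially [20].

For this Ising reference theory and perturbation (a), the GHS inequality [21] makes $U'$ convex on $m>0$. Corollary 6 therefore applies at every field whenever $\chi(0)\hat J(0)\ne1$. This includes the whole mean-field ordered regime $\chi(0)\hat J(0)>1$.

As an illustration, take independent Ising spins with $h=0$ and $\hat J(0)<1$. The only two-loop diagram is a fourth cumulant, of value $-2$, closed by two lines. Theorem 1 gives

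$$W_\gamma=\log2-\frac{\gamma^d}2\int\frac{dk}{(2\pi)^d}\log(1-\hat J)-\frac{\gamma^{2d}}4\Big(\int\frac{dk}{(2\pi)^d}\frac{\hat J}{1-\hat J}\Big)^2+O(\gamma^{3d}).$$

At second order in $J$, the two-loop term removes the diagonal from the ring term. What remains is the Thouless–Anderson–Palmer correction at zero magnetization, as found diagrammatically in [1].

## 3. Discussion

Under (M), (N) and (S), diagrams around a non-Gaussian theory determine the infinite-volume pressure to all orders. Where phases compete, comparing their series gives the correct answer, however high the order at which they first differ.

Several ingredients of the proof are borrowed. Coarse graining into cells goes back to [5], and restricted ensembles and defect costs are standard for Kac models [13, 15]. Integration by parts was used to prove asymptotic expansions in [22]. Its cumulant form, and its combination with a rough concentration bound, are familiar from random matrix theory [23–25].

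Two steps allow us to dispense with a cluster expansion of the reference theory. Lemma 3 bounds a phase in an arbitrary region by its exact bulk free energy, before that free energy has been computed. Proposition 5 perturbs the reference theory only inside boxes in which the total perturbation is small. This is why mixing at the sources $j_s$ alone is enough.

We do not claim that the series converges. Nor do we claim that $W_\gamma$ is singular at coexistence, since the theorem includes $d=1$, where it is not. The metastable branches are determined only up to errors smaller than every power of $\gamma$. This is consistent with the absence of analytic continuation proved by Friedli and Pfister [26].

Critical points, continuous families of minimizers and modulated phases violate the assumptions. Continuum fluids and hard constraints between different sites are not covered by the proof given here.

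## 4. Appendix

Throughout, we fix a phase satisfying (M) and write $\xi_i=x_i-m_s$.

### 4.1 Cumulants of a weakly mixing theory

**Lemma A.** *Let $\kappa^\ell$ denote the cumulants in $\Lambda_\ell$ with source $j_s$ and any boundary condition. For all $\nu\ge0$ and $p$,*

$$|\kappa_s(x_0,x_{i_1},\dots,x_{i_\nu})|\le C\big(1+\max_a|i_a|\big)^{-p}.$$

*For $i_1,\dots,i_\nu\in\Lambda_\ell$, the same bound holds for $\kappa^\ell$, and the two cumulants differ by at most $C\ell^{-p}$.*

*Proof.* Let $M=\max_a|i_a|_\infty$, which we may take large. Consider the $\nu+1$ disjoint shells $\Lambda_{2z}\setminus\Lambda_z$ with $z=2^a\lfloor M/2^{\nu+2}\rfloor$, $0\le a\le\nu$. One of them contains none of the points, and it separates them into two non-empty groups.

Condition on the complement of $\Lambda_{2z}$. By (M), the two groups are independent up to an error $O(z^{-p})$ in total variation, both in $\Lambda_\ell$ and in infinite volume. Mixed cumulants of independent groups vanish, so the decay follows.

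If $M\le\ell/2$, the comparison of $\kappa^\ell$ with $\kappa_s$ follows directly from (M). Otherwise both are $O(\ell^{-p})$. ∎

### 4.2 Linear response

**Lemma B.** *In $\Lambda_\ell$, take any boundary condition and sources $j_s+v_i$, where $|v_i-v|\le\eta$ and $|v|+\eta$ is bounded. Then*

$$\langle\xi_0\rangle=\chi_sv+O\big(\ell^{2d}(|v|+\eta)^2+\eta+\ell^{-p}\big).$$

*Moreover, $\Gamma_0(m_s)=j_s^{\mathrm T}m_s-W_0(j_s)$, and for all $m$,*

$$\Gamma_0(m)\ge\Gamma_0(m_s)+j_s^{\mathrm T}(m-m_s)+c|m-m_s|^2 .\tag{14}$$

*Proof.* Apply Taylor's formula to the sources $j_s+tv_i$. Lemma A evaluates the terms of order zero and one. The second derivative is a third cumulant of $\xi_0$ and two copies of $\sum_iv_i^{\mathrm T}\xi_i$. It is $O(\ell^{2d}(|v|+\eta)^2)$ because the variables are bounded.

For a uniform source with $0<|v|\le1$, take $\ell=\lfloor|v|^{-1/(2d)}\rfloor$ and condition outside $\Lambda_\ell$. This gives $|\langle\xi_0\rangle|\le C|v|$ on all sufficiently large tori. For $|v|>1$ the same bound is trivial. Integrating along a ray and letting the torus grow gives

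$$|W_0(j_s+v)-W_0(j_s)-m_s^{\mathrm T}v|\le C|v|^2 .$$

Thus $m_s$ is the gradient of the convex function $W_0$ at $j_s$. Taking the Legendre transform proves both remaining claims. ∎

### 4.3 Integration by parts with cumulants

The following formula is classical; see [23, 24].

**Lemma C.** *Let $\xi$ be a random vector with $M$ bounded real components, and let $Y$ be smooth. Then*

$$\langle\xi_aY\rangle=\sum_{\nu=0}^p\frac1{\nu!}\sum_{a_1,\dots,a_\nu}\kappa(\xi_a,\xi_{a_1},\dots,\xi_{a_\nu})\,\langle\partial_{a_1}\cdots\partial_{a_\nu}Y\rangle+O\big(M^{p+1}\sup|\partial^{p+1}Y|\big).$$

*The supremum is over all partial derivatives of order $p+1$ on the convex hull of the range of $\xi$. The constant depends only on $p$ and the bound on the components.*

*Proof.* Let $w(j)=\log\langle e^{j^{\mathrm T}\xi}\rangle$, so that $\langle\xi_ae^{j^{\mathrm T}\xi}\rangle=\partial_aw(j)\,\langle e^{j^{\mathrm T}\xi}\rangle$. Comparing powers of $j$ proves the formula without remainder for polynomials of degree at most $p$.

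Subtract from $Y$ its Taylor polynomial of degree $p$ at a point of the convex hull. The derivatives of order $\nu$ of the difference are $O(M^{p+1-\nu}\sup|\partial^{p+1}Y|)$. The sum of order $\nu$ has $M^\nu$ terms with bounded coefficients, which gives the stated remainder. ∎

## References

1. T. Kühn, M. Helias, Expansion of the effective action around non-Gaussian theories, arXiv:1711.05599.
2. T. Plefka, J. Phys. A 15 (1982) 1971.
3. A. Georges, J. S. Yedidia, J. Phys. A 24 (1991) 2173.
4. M. Kac, G. E. Uhlenbeck, P. C. Hemmer, J. Math. Phys. 4 (1963) 216.
5. J. L. Lebowitz, O. Penrose, J. Math. Phys. 7 (1966) 98.
6. R. Brout, Phys. Rev. 118 (1960) 1009.
7. P. C. Hemmer, J. Math. Phys. 5 (1964) 75.
8. J. L. Lebowitz, G. Stell, S. Baer, J. Math. Phys. 6 (1965) 1282.
9. G. J. Pauschenwein et al., Liquid-vapor transition of systems with mean field universality class, arXiv:cond-mat/0609096.
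10. J. Bricmont, J.-R. Fontaine, Commun. Math. Phys. 86 (1982) 337.
11. M. Cassandro, E. Presutti, Markov Process. Related Fields 2 (1996) 241.
12. A. Bovier, M. Zahradník, The low-temperature phase of Kac-Ising models, arXiv:cond-mat/9605032.
13. J. L. Lebowitz, A. Mazel, E. Presutti, J. Stat. Phys. 94 (1999) 955.
14. Q. He, I. Jauslin, J. Lebowitz, R. Peled, Liquid-vapor transition in a model of a continuum particle system with finite-range modified Kac pair potential, arXiv:2510.24825.
15. E. Presutti, *Scaling Limits in Statistical Mechanics and Microstructures in Continuum Mechanics*, Springer, 2009.
16. J. Zinn-Justin, *Quantum Field Theory and Critical Phenomena*, Oxford University Press, 1996.
17. F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer, J. Combin. Theory A 43 (1986) 23.
18. J. Dixmier, P. Malliavin, Factorisations de fonctions et de vecteurs indéfiniment différentiables, Bull. Sci. Math. 102 (1978).
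19. J. Ding, J. Song, R. Sun, Probab. Theory Relat. Fields 186 (2023) 477.
20. M. Aizenman, D. J. Barsky, R. Fernández, J. Stat. Phys. 47 (1987) 343; Y. Higuchi, Probab. Theory Relat. Fields 97 (1993) 1.
21. R. B. Griffiths, C. A. Hurst, S. Sherman, J. Math. Phys. 11 (1970) 790.
22. J. Bricmont, J.-R. Fontaine, J. L. Lebowitz, E. H. Lieb, T. Spencer, Commun. Math. Phys. 78 (1981) 545.
23. A. M. Khorunzhy, B. A. Khoruzhenko, L. A. Pastur, J. Math. Phys. 37 (1996) 5033.
24. L. Erdős, T. Krüger, D. Schröder, Forum Math. Sigma 7 (2019) e8.
25. G. Borot, A. Guionnet, Commun. Math. Phys. 317 (2013) 447.
26. S. Friedli, C.-E. Pfister, Non-analyticity and the van der Waals limit, arXiv:cond-mat/0302480.
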